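# Curl as an Accelerating Device for the Bouncy Hybrid Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Hybrid Sampler of Markovic and Sepehri reflects a particle against a vector field that need not be a gradient. We determine what this freedom is worth when the force between bounces is affine, so that the flow is exactly solvable. Consider smooth strongly log-concave targets on $\mathbb R^d$ with condition number $2\le\kappa\le d$. Use standard normal velocities and a constant refreshment rate, and allow up to $d$ auxiliary standard normal coordinates. Over conservative forces, the optimal worst-case number of events per $L^2$ relaxation time has order $\sqrt\kappa\,d$, as for the Bouncy Particle Sampler. Over all affine forces it has order $\sqrt{\kappa d}$, which an explicit sampler attains. For bounded $\kappa$ no auxiliary coordinates are needed. We also find the relaxation time, up to universal constants, for the standard Gaussian target, every linear field of operator norm at most one and every refreshment rate at least one.

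## 1 Introduction

Piecewise deterministic Markov processes sample a density $\pi\propto e^{-U}$ by following a differential equation and changing velocity at random times. When the equation has a closed-form solution, they can be simulated without discretization error, and a natural measure of cost is the number of events. This paper asks how small that number can be made by the choice of the equation.

The Bouncy Particle Sampler (BPS) of Peters and de With (2012) and Bouchard-Côté et al. (2018) moves on straight lines and reflects against $\nabla U$. Markovic and Sepehri (2018) place it in a family, the Bouncy Hybrid Sampler (BHS), which reflects against an arbitrary field $g$ and moves under the force $g-\nabla U$. They credit an earlier, independent proposal to Vanetti et al. (2017). They recommend exactly solvable flows, work out the case $g(x)=Ax$ for Gaussian targets, and ask how mixing depends on $g$. The Boomerang Sampler of Bierkens et al. (2020) is a later example with a conservative linear force.

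Suppose that $U$ is smooth and strongly convex with condition number $\kappa$. Scaling limits for the BPS indicate that a single coordinate can decorrelate in order $\sqrt d$ events (Deligiannidis et al., 2021), while the log-density needs order $d$ (Bierkens et al., 2022). Andrieu et al. (2021) prove $L^2$ convergence for general fields. The sharper rate of Lu and Wang (2022) gives $O(\sqrt\kappa\,d)$ BPS events per relaxation time, and Lu and Luo (2026b) reach the same order, up to logarithms, from a cold start. To our knowledge, this is the best bound valid for all such targets for an exactly solvable BHS. In the other direction, Chevallier (2026) proves an $\Omega(\sqrt d)$ lower bound for product targets and flows acting coordinate by coordinate.

We close this gap for affine forces $Bx+b$, standard normal velocities and constant refreshment. The sampler may be tuned to the target and may append up to $d$ standard normal coordinates. Let $1<\kappa\le d$ and $\varepsilon=1-1/\kappa$. Theorem 9 shows that the optimal worst-case number of events per $L^2$ relaxation time is, up to universal constants,

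$$
1+\varepsilon^2\sqrt\kappa\,d\quad\text{over symmetric }B,\qquad\qquad 1+\varepsilon\sqrt{\kappa d}\quad\text{over all }B .
$$

Thus, for $2\le\kappa\le d$, no quadratic Hamiltonian improves the worst-case order of the BPS, while a force with curl saves a factor $\sqrt d$. The auxiliary coordinates serve only to get the sharp power of $\kappa$. Without them we prove the bound $O(\kappa^2(1+\varepsilon\sqrt d))$.

The effect can be seen in a formula. Take the standard Gaussian target, $g(x)=Ax$ with $\|A\|_{\rm op}\le1$, and refreshment rate $\lambda\ge1$. With $|\cdot|$ the Frobenius norm, Theorem 10 gives

$$
t_{\rm rel}\asymp\lambda\,\frac{\lambda^2+|A|^2}{\lambda^2+|A-A^\top|^2}.
$$

Heuristically, frequent bounces keep the motion nearly perpendicular to $g$. If $g=\nabla W$, the particle is held near a level set of $W$. If $g$ has enough curl, there is no such surface to hold it. Antisymmetric drifts are a classical way to accelerate diffusions (Hwang et al., 1993). Here the antisymmetric term has a different role: it makes the constraint imposed by the bounces non-integrable.

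These results concern the BHS family. Algorithms outside it can use fewer gradient queries, for example $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start (Chen et al., 2026) and $d^{o(1)}$ when $\kappa\le2$ (OpenAI, 2026).

### 1.1 Outline

Section 2 gives background. Section 3 constructs the *Rotating* and *Driven* Bouncy Hybrid Samplers and bounds their cost. Section 4 proves the matching lower bounds. Section 5 treats linear fields on the standard Gaussian, and Section 6 concludes.

## 2 Background

### 2.1 Bouncy Hybrid Samplers with Affine Flows

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and universal. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ norms under the stationary law.

Put $m=1/\kappa$ and $\varepsilon=1-m$. Let $\mathcal U(N,\kappa)$ be the set of $U\in C^2(\mathbb R^N)$ with

$$
mI\preceq\nabla^2U\preceq I,\qquad \nabla U(0)=0 .
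$$

The normalization costs nothing, because rescaling space and time preserves event counts. Let $\pi\propto e^{-U}$ and $\rho=\pi\otimes\mathcal N(0,I)$. Fix $B\in\mathbb R^{N\times N}$, $b\in\mathbb R^N$ and $\lambda\ge0$, and set

$$
g(x)=\nabla U(x)+Bx+b,\qquad s=v\cdot g(x),\qquad u=s/|g(x)| .
$$

The BHS has three ingredients.

1. The *flow* is $\dot x=v$, $\dot v=Bx+b$. We call it *Hamiltonian* if $B=B^\top$, that is, if $g$ is a gradient.
2. *Bounces* occur at rate $s_+$ and apply $R(x,v)=(x,\,v-2u\,g/|g|)$. Where $g=0$, we take $u=0$ and let $R$ be the identity.
3. *Refreshments* occur at rate $\lambda$ and redraw $v$ from $\mathcal N(0,I)$.

Write $\Pi$ for averaging over $v$, and $s_-=\max\{-s,0\}$. The generator and its formal adjoint in $L^2(\rho)$ are

$$
\mathcal A=\mathcal H+\mathcal B+\lambda(\Pi-I),\qquad \mathcal A^*=-\mathcal H+\mathcal B^*+\lambda(\Pi-I),
$$

where $\mathcal H=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ and

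$$
\mathcal Bf=g\cdot\nabla_vf+s_+(f\circ R-f),\qquad \mathcal B^*f=-g\cdot\nabla_vf+s_-(f\circ R-f).
$$

With $f^{\rm odd}=(f-f\circ R)/2$, the form $-\langle f,\mathcal Af\rangle$ is

$$
\mathcal E(f)=\int|s|\,(f^{\rm odd})^2\,d\rho+\lambda\|f-\Pi f\|^2 .
$$

The next proposition justifies calculating with these expressions. The argument is of a standard kind; compare Durmus et al. (2021).

**Proposition 1. [Semigroup]** *The process does not explode, and its semigroup $P_t$ preserves $\rho$. The space $\mathcal C$ of compactly supported Lipschitz functions is a core for $\mathcal A$ in $L^2(\rho)$. Consequently:*

*(i) a function $\Phi\in H^1_{\rm loc}\cap L^2(\rho)$ lies in $D(\mathcal A^*)$ whenever the expression $\mathcal A^*\Phi$ above lies in $L^2(\rho)$;*

*(ii) $2\int_0^t\mathcal E(P_\tau f)\,d\tau\le\|f\|^2-\|P_tf\|^2$ for $f\in D(\mathcal A)$.*

*Proof.* Refreshment is a bounded perturbation that preserves $\rho$, so take $\lambda=0$. Bounces preserve $|(x,v)|$ and the flow is affine. Hence $1+|(X_t,V_t)|$ changes by at most a factor exponential in $t$. This excludes explosion and shows that $P_t$ preserves compact support.

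Let $\mathcal T_t$ be composition with the flow, and let $\mathcal Jf=s_+(f\circ R-f)$. The $x$-derivative of the reflected velocity has operator norm at most $C|v|\operatorname{Lip}(g)/|g|$, while $s_+\le|v||g|$. So $\mathcal J$ is bounded on the Lipschitz functions supported in any given centered ball. Iterating

$$
P_tf=\mathcal T_tf+\int_0^t\mathcal T_{t-\tau}\mathcal JP_\tau f\,d\tau
$$

gives a series that converges in Lipschitz norm. Thus $P_t\mathcal C\subset\mathcal C$.

For $f\in\mathcal C$, the same formula shows that $(P_tf-f)/t\to\mathcal Af$ boundedly and almost everywhere. Integration by parts gives $\int\mathcal Af\,d\rho=0$, so $\rho$ is invariant. A dense invariant subspace of the domain is a core. Statement (i) follows by integrating by parts against $\mathcal C$. Fatou's lemma gives $\mathcal E(f)\le-\langle f,\mathcal Af\rangle$ on $D(\mathcal A)$, which gives (ii). ∎

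### 2.2 Relaxation Time and Cost

We use the non-asymptotic relaxation time, as in Eberle and Lörler (2024):

$$
t_{\rm rel}=\inf\Big\{t:\ \|P_tf\|\le\tfrac12\|f\|\ \text{ for all } f\in L^2(\rho)\text{ of mean zero}\Big\}.
$$

The stationary bounce rate is $\Lambda=\frac12\int|s|\,d\rho\asymp\mathbb E_\pi|g|$. The *cost* is $(\lambda+\Lambda)\,t_{\rm rel}$, the expected number of events per relaxation time. It is declared infinite if $t_{\rm rel}=\infty$.

An *affine sampler* for $U\in\mathcal U(d,\kappa)$ is a process as in Section 2.1 for the potential

$$
\bar U(x,z)=U(x)+|z|^2/2,\qquad z\in\mathbb R^k,\quad 0\le k\le d .
$$

Note that $\bar U\in\mathcal U(N,\kappa)$ with $N=d+k$. Define

$$
\mathsf C_{\rm all}(d,\kappa)=\sup_{U\in\mathcal U(d,\kappa)}\ \inf_{k,B,b,\lambda}\ \text{cost},
$$

and define $\mathsf C_{\rm Ham}(d,\kappa)$ in the same way with $B$ symmetric.

### 2.3 Calculus for Log-Concave Targets

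We use standard facts from Bakry et al. (2014). Let $\nabla^*Y=\nabla U\cdot Y-\operatorname{div}Y$ and $\mathcal L=\nabla^*\nabla$. Bochner's identity reads $\|\nabla^*Y\|^2=\int\big(\operatorname{tr}[(\nabla Y)^2]+Y^\top\nabla^2U\,Y\big)d\pi$. For $Y\in H^1(\pi)$ and $h\in D(\mathcal L)$ it gives

$$
\|\nabla^*Y\|\le\|Y\|+\|\nabla Y\|,\qquad\|\nabla^2h\|\le\|\mathcal Lh\|. \tag{1}
$$

If $\|D\|_{\rm op}\le1$, integration by parts gives $\|\psi D\nabla U\|^2\le|D|^2\|\psi\|^2+2\|\psi D\nabla U\|\|\nabla\psi\|$. Hence

$$
\|\psi\,D\nabla U\|\le|D|\,\|\psi\|+2\|\nabla\psi\|,\qquad\psi\in H^1(\pi). \tag{2}
$$

The same argument, started from $m|x|^2\le x\cdot\nabla U$, gives

$$
m\|\psi\,x\|\le\sqrt{mN}\,\|\psi\|+2\|\nabla\psi\|. \tag{3}
$$

For a vector field $Y(x)$, direct calculation yields

$$
\mathcal H(v\cdot Y)=(v^\top\nabla Y\,v-\operatorname{div}Y)-\nabla^*Y,\qquad \mathcal B^*(v\cdot Y)=(2u_-^2-1)\,g\cdot Y. \tag{4}
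$$

The expression $v^\top\nabla Y\,v-\operatorname{div}Y$ has $v$-average zero and norm at most $\sqrt2\|\nabla Y\|$. Therefore

$$
\|\mathcal H(v\cdot Y)\|\le\|Y\|+3\|\nabla Y\|. \tag{5}
$$

By Gaussian hypercontractivity, the $L^4$ and $L^2$ norms of a polynomial of bounded degree in $v$ are comparable, uniformly in $N$.

Finally, we need the divergence lemma of Cao et al. (2023). The following is the convex case of Lemma 2.2 in Lu and Wang (2022).

**Proposition 2. [Space-time divergence equation]** *Let $U\in\mathcal U(N,\kappa)$ and $T=\sqrt\kappa$, and write $\|\cdot\|_T^2=\int_0^T\|\cdot\|^2dt$. For every mean-zero $F\in L^2(dt\otimes\pi)$ on $(0,T)\times\mathbb R^N$, there are a function $\phi_0$ and a vector field $Y_0$ in $H^1(dt\otimes\pi)$, vanishing at $t=0$ and $t=T$, such that*

$$
-\partial_t\phi_0+\nabla^*Y_0=F,\qquad \sqrt m\,\|Y_0\|_T+\|\nabla_{t,x}Y_0\|_T+\|\nabla_{t,x}\phi_0\|_T\lesssim\|F\|_T .
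$$

## 3 A Family of Samplers with Curl

By (4), bounces act on the test function $v\cdot Y$ only through $g\cdot Y$. The divergence equation determines $Y$ only up to a field $Z$ with $\nabla^*Z=0$. We will use the curl of $g$ to choose $Z$ so that $g\cdot Y$ nearly cancels.

The first step adapts the argument of Lu and Wang (2022), which builds on Albritton et al. (2024), to allow such a correction. Write $\|Y\|_m=\|\nabla Y\|+\sqrt m\,\|Y\|$.

**Proposition 3. [Upper bound criterion]** *Let $\lambda>0$ and $\Gamma,\Gamma_0\ge1$. Suppose that a linear map $S$ of $H^1(\pi)$ vector fields into themselves satisfies $\nabla^*SY=\nabla^*Y$ and*

$$
\|SY\|\le\Gamma\|Y\|,\qquad\sqrt m\,\|SY\|\le\Gamma_0\|Y\|_m,\qquad\|\nabla SY\|+\|g\cdot SY\|\le\Gamma\|Y\|_m .
$$

*Then $t_{\rm rel}\lesssim(\Gamma+\lambda\sqrt\kappa\,\Gamma_0)^2/\lambda$.*

*Proof.* Let $f_0\in D(\mathcal A)$ have mean zero, and put $f_t=P_tf_0$. Apply Proposition 2 to $F=\Pi f_t$. Set $Y=SY_0$ and $\phi=\phi_0-v\cdot Y$. Since $S$ extends boundedly to $L^2$, we have $\partial_tY=S\partial_tY_0$, and $\phi$ vanishes at $0$ and $T$. By (4),

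$$
(\partial_t+\mathcal A^*)\phi=-\Pi f+\mathcal R,
$$

$$
\mathcal R=v\cdot(\lambda Y-\partial_tY-\nabla\phi_0)+(v^\top\nabla Y\,v-\operatorname{div}Y)-(2u_-^2-1)\,g\cdot Y .
$$

Here $\Pi\mathcal R=0$ and $\|\mathcal R\|_T\lesssim\bar\Gamma\|\Pi f\|_T$, where $\bar\Gamma=\Gamma+\lambda T\Gamma_0$. Integrating $\frac{d}{dt}\langle f_t,\phi_t\rangle$ over $[0,T]$ gives

$$
\|\Pi f\|_T^2=\int_0^T\langle f_t-\Pi f_t,\mathcal R_t\rangle\,dt .
$$

Thus $\|f\|_T\lesssim\bar\Gamma\|f-\Pi f\|_T$. Proposition 1(ii) and the monotonicity of $\|f_t\|$ now give

$$
\|f_0\|^2-\|f_T\|^2\ge c\lambda T\,\bar\Gamma^{-2}\|f_T\|^2 .
$$

Since $\lambda T\bar\Gamma^{-2}\le1$, iterating $O(\bar\Gamma^2/(\lambda T))$ times halves the norm. ∎

The next proposition is the main construction.

**Proposition 4. [Correction by the curl]** *Let $n\ge1$, $0<\ell\le4$ and $G\ge\ell$. Let $K$ be antisymmetric with*

$$
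\|K\|_{\rm op}\le1,\qquad|K|^2\le n,\qquad0<\omega:=\operatorname{tr}(K^\top B)\le\ell n .
$$

*Suppose that $g$ is $\ell$-Lipschitz and that, for all $\psi\in H^1(\pi)$,*

$$
\|\psi g\|\le G\|\psi\|+\ell\|\nabla\psi\|,\qquad\|\psi K^\top g\|\le\ell\big(\sqrt n\,\|\psi\|+\|\nabla\psi\|\big). \tag{6}
$$

*Put $\Theta=G\sqrt n/\omega$ and $[Y]=\|\nabla Y\|+(\ell\|Y\|+\|g\cdot Y\|)/G$. Then there is a linear map $S$ on $H^1(\pi)$ vector fields with $\nabla^*SY=\nabla^*Y$ and*

$$
\|SY-Y\|\lesssim\Theta\min\{\|Y\|,[Y]\},\qquad\|\nabla(SY-Y)\|+\|g\cdot SY\|\lesssim\Theta\,[Y].
$$

*Proof.* For $h\in D(\mathcal L)$, define

$$
Z=h\,K\nabla U-K\nabla h .
$$

Antisymmetry of $K$ gives $\nabla^*Z=0$. It also gives $\operatorname{div}(K^\top g)=\operatorname{tr}\big(K^\top(\nabla^2U+B)\big)=\omega$. Consequently,

$$
g\cdot Z=\omega h+\nabla^*(h\,K^\top g). \tag{7}
$$

We choose $h$ so that $\omega h$ is a truncated and smoothed version of $g\cdot Y$, and set $SY=Y-Z$.

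*Truncation.* Let $\eta=(1-2G/|g|)_+$ and $\hat g=(1-\eta)g$. The field $\hat g$ is the projection of $g$ onto the ball of radius $2G$, so it is $\ell$-Lipschitz. Also $|\nabla\eta|\le\ell/(2G)$ and $G\eta\le|g|\eta/2$. Apply the first inequality of (6) to $\psi=\eta|Y|$, and absorb $G\|\psi\|$ into the left side. This yields

$$
\|(g-\hat g)\cdot Y\|\le2\ell\,[Y]. \tag{8}
$$

The function $q=\hat g\cdot Y$ satisfies $|q|\le\min\{2G|Y|,|g\cdot Y|\}$ and $|\nabla q|\le2G|\nabla Y|+\ell|Y|$. Hence

$$
\|q\|\le2G\|Y\|,\qquad\|q\|+\|\nabla q\|\le2G\,[Y].
$$

*Smoothing.* Set $h=\omega^{-1}(I+\mathcal L/n)^{-1}q$. The spectral theorem and (1) give

$$
\omega\|h\|\le\|q\|,\qquad\omega\|\nabla h\|\le\min\{\|\nabla q\|,\sqrt n\|q\|\},\qquad\omega\|\nabla^2h\|\le\sqrt n\|\nabla q\|,
$$

as well as $\|q-\omega h\|\le\|\nabla q\|/\sqrt n$. Since $G/\sqrt n\le\ell\Theta$, it follows that

$$
\sqrt n\,(\|h\|+\|\nabla h\|)+\|\nabla^2h\|\le4\Theta[Y],\qquad\|q-\omega h\|\le2\ell\Theta[Y]. \tag{9}
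$$

*Size of the correction.* By (2),

$$
\|Z\|\le\sqrt n\|h\|+3\|\nabla h\|\le4\sqrt n\,\|q\|/\omega\lesssim\Theta\min\{\|Y\|,[Y]\}.
$$

Next, $|\nabla Z|\le|K\nabla U||\nabla h|+\sqrt n|h|+|\nabla^2h|$. So (2) with $\psi=|\nabla h|$ and (9) give $\|\nabla Z\|\lesssim\Theta[Y]$.

*Cancellation.* By (7),

$$
g\cdot SY=(g-\hat g)\cdot Y+(q-\omega h)-\nabla^*(hK^\top g).
$$

The first two terms are bounded by (8) and (9); note that $\Theta\ge G/(\ell\sqrt n)$, and that we may assume $\Theta\geq c$, as shown below. For the third, (1), (6) and (9) give

$$
\|\nabla^*(hK^\top g)\|\le\|hK^\top g\|+\big\||\nabla h|\,K^\top g\big\|+\ell\sqrt n\|h\|\lesssim\ell\Theta[Y].
$$

To see that $\Theta$ is bounded below, integrate by parts and use (2) and (6) with $\psi=1$:

$$
\omega=\int g\cdot K\nabla U\,d\pi\le\|g\|\,\|K\nabla U\|\le G\sqrt n .
$$

Thus $\Theta\ge1$. Since $\ell\le4$, all three terms are $\lesssim\Theta[Y]$. ∎

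### 3.1 Three Choices of $g$

Let $J$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, completed by a zero if $d$ is odd.

- **Harmonic BHS.** Take $k=0$, $g=\nabla U-mx$ and $\lambda=\sqrt m\,(1+\varepsilon\sqrt d)$. The flow $\ddot x=-mx$ is Hamiltonian.
- **Rotating BHS.** Take $k=0$, $g=\nabla U-mx+\varepsilon mJx$ and $\lambda=1$. The flow $\ddot x=-m(I-\varepsilon J)x$ is solved by complex exponentials in each plane.
- **Driven BHS.** Take $k=d$, $g(x,z)=(\nabla U(x)-mx+\varepsilon z,\ 0)$ and $\lambda=\sqrt m$. The flow is
$$
\ddot x=-mx+\varepsilon z,\qquad\ddot z=-z .
$$
Here $z$ pushes $x$ and feels no reaction, which is the source of the curl. The variables $z$ and $x+z$ are harmonic oscillators with frequencies $1$ and $\sqrt m$.

These flows depend on the target only through its mode and its Hessian bounds.

**Proposition 5. [Cost of the three samplers]** *Let $1<\kappa\le d$ and $U\in\mathcal U(d,\kappa)$. The following upper bounds hold up to universal constants.*

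| Sampler | $t_{\rm rel}$ | Cost |
|---|---|---|
| Harmonic | $\sqrt\kappa\,(1+\varepsilon\sqrt d)$ | $1+\varepsilon^2\sqrt\kappa\,d$ |
| Rotating | $\kappa^2$ | $\kappa^2(1+\varepsilon\sqrt d)$ |
| Driven | $\sqrt\kappa$ | $1+\varepsilon\sqrt{\kappa d}$ |

*Proof.* We have $\nabla U(x)=H_xx$, where $H_x=\int_0^1\nabla^2U(\tau x)\,d\tau$ has spectrum in $[m,1]$. Hence $|\nabla U-mx|\le\varepsilon|\nabla U|$ and $m|x|\le|\nabla U|$. In all three cases, therefore, $|g|\le2\varepsilon|\nabla\bar U|$. Also $g$ is $2\varepsilon$-Lipschitz. By (2), $\Lambda\lesssim\varepsilon\sqrt d$, and (6) holds for every contraction $K$ with

$$
\ell=4\varepsilon,\qquad n=N,\qquad G=4\varepsilon\sqrt N .
$$

We claim that

$$
\|g\cdot Y\|\lesssim\varepsilon\sqrt d\,\|Y\|_m . \tag{10}
$$

For $m\ge\frac12$ this follows from (6). Otherwise $\varepsilon>\frac12$. Since $md\ge1$, (1) gives, for any field $X$,

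$$
\|\nabla\bar U\cdot X\|\le\|\nabla^*X\|+\|\operatorname{div}X\|\lesssim\sqrt d\,\|X\|_m .
$$

Let $Y'$ be the first $d$ components of $Y$. Taking $X=(Y',0)$ bounds $\nabla U\cdot Y'$. In the Driven case, taking $X=(0,Y')$ bounds $z\cdot Y'$. The rest of $g\cdot Y$ is at most $2m|x||Y|$ and is covered by (3). This proves (10). Together with $N^{-1/2}\le\sqrt m$, it gives $[Y]\lesssim\|Y\|_m$.

For the Harmonic BHS, apply Proposition 3 with $S=I$, $\Gamma\asymp1+\varepsilon\sqrt d$ and $\Gamma_0=1$. The resulting cost is $\lesssim(1+\varepsilon\sqrt d)(1+\varepsilon\sqrt{\kappa d})$. Considering $\kappa\le2$ and $\kappa>2$ separately gives the entry in the table.

For the Rotating BHS, use Proposition 4 with $K=J$. Then $\omega=2\varepsilon m\lfloor d/2\rfloor$ and $\Theta\le6\kappa$. Proposition 3 applies with $\Gamma\asymp\kappa$ and $\Gamma_0\asymp\sqrt\kappa$.

For the Driven BHS, take $K=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Then $\omega=\varepsilon d$ and $\Theta=8$. Proposition 3 applies with $\Gamma\asymp\Gamma_0\asymp1$.

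In the last two cases, multiplying by $\lambda+\Lambda$ gives the cost. ∎

### 3.2 Simulating the Bounces

The saving survives if we count gradient evaluations. Use the windowed thinning of Lu and Luo (2026a), with windows of length $d^{-1/2}$. Let $X_t$ denote the full position. In a window starting at $t_0$, propose bounces at rate

$$
\big(V_t\cdot g(X_{t_0})\big)_++2|V_t|\,|X_t-X_{t_0}| .
$$

For the three samplers above, $g$ is $2$-Lipschitz. This rate therefore dominates the true one, and exceeds it by at most $4|V_t||X_t-X_{t_0}|$. In stationarity the excess has mean at most $4N(t-t_0)\lesssim\sqrt d$. Each window and each proposal needs one evaluation of $\nabla U$, so the expected number of evaluations per unit time is $O(\sqrt d)$.

If the initial law is at most $M_0\rho$, expected counts grow by at most a factor $M_0$, and the initial density is within $\sqrt{M_0}$ of $1$ in $L^2(\rho)$. For $1<\kappa\le d$, the Driven BHS thus reaches total variation error $\delta\le\frac12$ with $O\big(M_0\sqrt{\kappa d}\,\log(M_0/\delta)\big)$ expected gradient evaluations.

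## 4 Lower Bounds for Affine Flows

### 4.1 Slowly Varying Observables

The following estimate is a version of the $H_{-1}$ bounds that go back to Kipnis and Varadhan (1986). We use the convention $0/0=0$.

**Proposition 6. [Lower bound criterion]** *Let $\Phi\in D(\mathcal A^*)$ have standard deviation $\sigma$ under $\rho$. Suppose that $\mathcal A^*\Phi=F_0+F_1+F_2$, with $F_i\in L^2(\rho)$, $F_1\circ R=-F_1$ and $\Pi F_2=0$. Put*

$$
\alpha=\|F_0\|,\qquad\beta^2=\int\frac{F_1^2}{|s|}\,d\rho+\frac{\|F_2\|^2}{\lambda}.
$$

*If $t_{\rm rel}<\infty$, then $\sigma\le2\big(\alpha\,t_{\rm rel}+\beta\sqrt{t_{\rm rel}}\big)$.*

*Proof.* Cauchy–Schwarz gives $|\langle\mathcal A^*\Phi,f\rangle|\le\alpha\|f\|+\beta\,\mathcal E(f)^{1/2}$. Integrating along the semigroup and using Proposition 1(ii), we get

$$
|\langle\Phi,f-P_tf\rangle|\le(\alpha t+\beta\sqrt t)\|f\|
$$

for $f\in D(\mathcal A)$, and then for all $f$ by density. For $f=\Phi-\int\Phi\,d\rho$ and $t=t_{\rm rel}$, the left side is at least $\sigma^2/2$. ∎

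Take $\Phi=x_1$, and treat $\mathcal A^*\Phi=-v_1$ first as $F_0$ and then as $F_2$. This gives

$$
t_{\rm rel}\ge\tfrac12\sqrt{\operatorname{Var}x_1},\qquad t_{\rm rel}\ge\tfrac14\lambda\operatorname{Var}x_1 . \tag{11}
$$

The first bound is the square-root limit for lifts of Eberle and Lörler (2024). If $g=\nabla W$, take $\Phi=W$ and $F_1=-s$. Then $\beta^2=2\Lambda$, so

$$
\Lambda\,t_{\rm rel}\ge\tfrac18\operatorname{Var}W . \tag{12}
$$

Sharper bounds require a correction to $W$. For $\delta>0$, put

$$
r=\max\{|g|,\delta\},\qquad\nu=g/r,\qquad w=v\cdot\nu .
$$

Then $|\nu|\le1$ and $|\nabla\nu|\le|\nabla g|/r$. Write $\mathcal A_0^*=-\mathcal H+\mathcal B^*$. Since $w^2$ is invariant under $R$, any function $W(x)$ satisfies

$$
\mathcal A_0^*\big(W-\tfrac12w^2\big)=-v\cdot\nabla W+|\nu|^2s+w\,\mathcal Hw . \tag{13}
$$

### 4.2 A Hard Target

For $1<\kappa\le d$, consider

$$
U_\star(x)=\frac m2x_1^2+\sum_{i=2}^d\Big[\Big(1-\frac\varepsilon4\Big)\frac{x_i^2}2-\frac\varepsilon4\cos x_i\Big].
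$$

Each bracket has second derivative in $[1-\varepsilon/2,1]$, so $U_\star\in\mathcal U(d,\kappa)$.

Fix any affine sampler for $U_\star$. In the rest of this section, $x\in\mathbb R^N$ is the full position and $U$ the full potential. Let $\theta_i=\varepsilon/4$ for $2\le i\le d$, and $\theta_i=0$ otherwise. Then

$$
g(x)=b+\sum_{i=1}^N\xi_i,\qquad\xi_i=x_i\,Me_i+\theta_i\sin(x_i)\,e_i,
$$

where $M-B$ is diagonal. Put $Q^2=\varepsilon^2d+|M|^2$.

**Proposition 7. [All affine flows]** *Every affine sampler for $U_\star$ satisfies $\Lambda\gtrsim Q$ and $\Lambda t_{\rm rel}\gtrsim\varepsilon\sqrt{\kappa d}$. If $B$ is symmetric, then $g=\nabla W$ with $\operatorname{Var}W\gtrsim Q^2$.*

*Proof.* The coordinates are independent and symmetric. For $i\ge2$, the density of $x_i$ lies between $ce^{-x_i^2/2}$ and $Ce^{-x_i^2/4}$. By linear independence of $x$ and $\sin x$, all vectors $q,q'$ satisfy

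$$
\mathbb E|x_iq+\sin(x_i)q'|^2\asymp|q|^2+|q'|^2\asymp\big(\mathbb E|x_iq+\sin(x_i)q'|^4\big)^{1/2}. \tag{14}
$$

Also $x_1\sim\mathcal N(0,\kappa)$ and $\theta_1=0$. Thus $\xi=\sum_i\xi_i$ satisfies $\mathbb E|\xi|^2\gtrsim Q^2$ and

$$
\mathbb E|\xi|^4\le\sum_i\mathbb E|\xi_i|^4+3(\mathbb E|\xi|^2)^2\lesssim(\mathbb E|\xi|^2)^2 .
$$

Hölder's inequality gives $\mathbb E|\xi|\gtrsim Q$, and symmetry gives $\mathbb E|b+\xi|\ge\mathbb E|\xi|$. Hence $\Lambda\gtrsim Q\ge\varepsilon\sqrt d$. The bound on $\Lambda t_{\rm rel}$ follows from (11).

If $B$ is symmetric, then $W=\frac12x^\top Mx+b\cdot x-\sum_i\theta_i\cos x_i$. Independence gives

$$
\operatorname{Var}W=\sum_i\operatorname{Var}\big(\tfrac12M_{ii}x_i^2+b_ix_i-\theta_i\cos x_i\big)+\sum_{i<j}M_{ij}^2\operatorname{Var}x_i\operatorname{Var}x_j .
$$

For $i\ge2$, the $i$-th term of the first sum is $\gtrsim M_{ii}^2+\theta_i^2$, because $1,x,x^2,\cos x$ are linearly independent. For $i=1$ it is at least $M_{11}^2/2$. Since $\operatorname{Var}x_i\gtrsim1$ for all $i$, the claim follows. ∎

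### 4.3 Hamiltonian Flows

Inequality (12) already gives order $\varepsilon^2d$ bounces for a Hamiltonian flow. The additional factor $\sqrt\kappa$ comes from a conflict over the refreshment rate. Moving $W$ quickly requires frequent refreshment, which slows down $x_1$.

**Proposition 8. [All Hamiltonian affine flows]** *Let $1<\kappa\le d$. Every affine sampler for $U_\star$ with symmetric $B$ satisfies $\Lambda t_{\rm rel}\gtrsim\varepsilon^2\sqrt\kappa\,d$.*

*Proof.* By (12) and Proposition 7, $\Lambda t_{\rm rel}\gtrsim Q^2\ge\varepsilon^2d$. This suffices if $\kappa$ is below any fixed constant, or if $Q^2\ge d^{3/2}$. We may therefore assume that $t_{\rm rel}<\infty$, that $d$ is large, that $\varepsilon\ge\frac12$, and that

$$
a:=Q^2d^{-3/2}\quad\text{satisfies}\quad\tfrac14d^{-1/2}\le a\le1 .
$$

*Step 1: the field is rarely small.* Let $D=(I+M^2)^{-1/2}$. Then $|Dg|\le|g|$, the map $Dg$ is $2$-Lipschitz, and $|De_i|^2+|DMe_i|^2=1$. By (14), $\mathbb E\big[|Dg|^2\mid x_1\big]\gtrsim d$.

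Given $x_1$, the remaining coordinates have a potential with Hessian at least $I/2$. By the Bakry–Émery criterion, $|Dg|$ has bounded conditional variance and sub-Gaussian conditional tails, with universal constants. So for a small universal $c_0$ and $\delta=c_0\sqrt d$, the set $\Omega=\{|g|>\delta\}$ satisfies

$$
\pi(\Omega^c)\le e^{-cd}. \tag{15}
$$

*Step 2: the observable.* Define $r,\nu,w$ with this $\delta$. Let $H=\nabla g$, which is symmetric with $|H|\le2Q$. Set

$$
y=\frac{(I-\nu\nu^\top)H\nu}{r^2},\qquad\Psi=w\,(v\cdot y),\qquad\Phi=W-\tfrac12w^2+\log r-\Psi .
$$

We have $|\nabla r|\le2Q$, $|\nabla\nu|\le2Q/\delta$ and $\sum_j|(\partial_jH)\nu|^2=\sum_j\theta_j^2\nu_j^2\sin^2x_j\le1$. The product rule gives

$$
|y|\lesssim Q/d\lesssim a,\qquad|\nabla y|\lesssim Q^2\delta^{-3}+\delta^{-2}\lesssim a .
$$

By (5) and hypercontractivity in $v$,

$$
\|\mathcal Hw\|\lesssim\frac Q{\sqrt d},\qquad\|\mathcal H\Psi\|\lesssim\frac Qd\,\|\mathcal Hw\|+\|\mathcal H(v\cdot y)\|\lesssim a. \tag{16}
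$$

Moreover, $\|w^2\|+\|\Psi\|\lesssim1$. The bound $|\log r(x)-\log r(0)|\le\log(1+2Q|x|/\delta)$, together with $\mathbb E|x|^2\lesssim d$, shows that $\log r$ has standard deviation $O(\log d)$. Since $d$ is large, Proposition 7 shows that $\Phi$ has standard deviation $\sigma\gtrsim Q$.

*Step 3: cancellation on $\Omega$.* Here $w=u$. Write $v=u\nu+v_\perp$ and $p=ry$, so that $p\perp\nu$. Using $\nabla\nu=(I-\nu\nu^\top)H/r$ and $\nabla r=H\nu$, we find

$$
\mathcal Hw=\chi+u\,(v\cdot p),\qquad\text{where }\ \chi=\frac{v_\perp^\top Hv_\perp}r-\nabla U\cdot\nu,
$$

$$
\mathcal H\log r=v\cdot p+u\,\frac{\nu^\top H\nu}r .
$$

Since $v\cdot y$ depends only on $x$ and $v_\perp$, (4) gives

$$
\mathcal B^*\Psi=(u^2-1-u|u|)\,(v\cdot p).
$$

Combine these identities with (13), where now $v\cdot\nabla W=s$. The terms $(u^2-1)(v\cdot p)$ cancel, leaving

$$
\mathcal A_0^*\Phi=u\,\zeta+\mathcal H\Psi\quad\text{on }\Omega,\qquad\zeta=\chi-\frac{\nu^\top H\nu}r+|u|\,(v\cdot p).
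$$

*Step 4: the three remainders.* Put $F_1=\mathbf 1_\Omega\,u\zeta$, which is odd under $R$. On $\Omega$, the function $\chi$ is the $R$-even part of $\mathcal Hw$, so $\|\mathbf 1_\Omega\chi\|\le\|\mathcal Hw\|$. Given $x$, the variable $u$ is standard normal and independent of $v_\perp$. As $|p|\le2Q/\delta$, we obtain

$$
\int\frac{F_1^2}{|s|}\,d\rho=\int_\Omega\frac{|u|\,\zeta^2}r\,d\rho\lesssim\frac1\delta\cdot\frac{Q^2}d\lesssim a .
$$

Put $F_0=\mathcal A_0^*\Phi-F_1$. On $\Omega$ it equals $\mathcal H\Psi$. Off $\Omega$ we have $|g|\le\delta$, and the bounds of Step 2 give $|F_0|\lesssim\sqrt d\,(1+|v|)^3(1+|\nabla U|)$. The $L^4(\rho)$ norm of this expression is polynomial in $d$. So (15), (16) and Hölder's inequality give

$$
\|F_0\|\lesssim a+d^Ce^{-cd}\lesssim a .
$$

Finally, $F_2=\lambda(\Pi-I)\Phi$ has $\Pi F_2=0$ and $\|F_2\|\lesssim\lambda$. In particular $\Phi\in D(\mathcal A^*)$, by Proposition 1(i).

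*Step 5: conclusion.* With $t=t_{\rm rel}$, Proposition 6 gives $Q\lesssim at+\sqrt{at}+\sqrt{\lambda t}$. Since $Q\ge1$, either $at\gtrsim Q$ or $\lambda t\gtrsim Q^2$.

In the first case, $Qt\gtrsim Q^2/a=d^{3/2}\ge\sqrt\kappa\,d$. In the second case, (11) gives $t\ge\lambda\kappa/4$. Hence $t^2\gtrsim\kappa Q^2$, and $Qt\gtrsim\sqrt\kappa\,Q^2\gtrsim\sqrt\kappa\,d$. The result follows from $\Lambda\gtrsim Q$. ∎

### 4.4 The Optimal Cost

**Theorem 9. [Optimal cost of affine flows]** *For $1<\kappa\le d$ and $\varepsilon=1-1/\kappa$,*

$$
\mathsf C_{\rm Ham}(d,\kappa)\asymp1+\varepsilon^2\sqrt\kappa\,d,\qquad\mathsf C_{\rm all}(d,\kappa)\asymp1+\varepsilon\sqrt{\kappa d}.
$$

*The Harmonic and Driven BHS, respectively, attain these orders. The Rotating BHS attains the second within a factor $O(\kappa^2)$ without auxiliary coordinates.*

*Proof.* In view of Propositions 5, 7 and 8, it remains to show that every sampler has cost at least $\frac14$. Suppose that $t_{\rm rel}<\infty$. Let $f=\operatorname{sign}(v_1)$, and let $p(x,v)$ be the probability of an event by time $t_{\rm rel}$. In the absence of events the motion is deterministic, so $|P_{t_{\rm rel}}f|\ge1-2p$ almost everywhere. Therefore

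$$
\tfrac12\ge\|P_{t_{\rm rel}}f\|\ge1-2\int p\,d\rho\ge1-2(\lambda+\Lambda)\,t_{\rm rel}.\qquad∎
$$

**Remarks.**

- For $1<\kappa\le2$ the theorem reads $\mathsf C_{\rm all}\asymp\mathsf C_{\rm Ham}^{1/2}$. The square-root gain holds uniformly as the class shrinks to the standard Gaussian.
- The BPS is the case $k=0$, $B=0$, $b=0$, and has $\Lambda\lesssim\sqrt d$. For $2\le\kappa\le d$, Proposition 8 shows that the bound $t_{\rm rel}\lesssim\sqrt{\kappa d}$ of Lu and Wang (2022) is sharp in the worst case, however the constant refreshment rate is tuned.

## 5 Quadratic Bouncy Hybrid Sampler

The Quadratic BHS of Markovic and Sepehri (2018) uses $g(x)=Ax$ on a Gaussian target. For the untruncated standard Gaussian, the two criteria above give matching bounds for each matrix separately.

**Theorem 10. [Relaxation time for linear fields]** *Let $\pi=\mathcal N(0,I_d)$, $g(x)=Ax$ with $\|A\|_{\rm op}\le1$, and $\lambda\ge1$. With $K=(A-A^\top)/2$,*

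$$
t_{\rm rel}\asymp\lambda\,\frac{\lambda^2+|A|^2}{\lambda^2+|K|^2}.
$$

*Proof.* Here $m=1$, $B=A-I$ and $g=A\nabla U$.

*Upper bound.* By (2), Proposition 3 applies with $S=I$, $\Gamma\asymp1+|A|$ and $\Gamma_0=1$. It gives $t_{\rm rel}\lesssim(\lambda^2+|A|^2)/\lambda$, which is the claim when $|K|\le\lambda$.

When $|K|>\lambda$, (2) verifies the hypotheses of Proposition 4 with $n=\omega=|K|^2$, $\ell=2$ and $G=2|A|$. Then $\Theta=2|A|/|K|$ and $[Y]\lesssim\|Y\|_m$. Proposition 3 with $\Gamma\asymp\Gamma_0\asymp\Theta$ gives $t_{\rm rel}\lesssim\lambda|A|^2/|K|^2$.

*Lower bound.* Let $A_0=A-K$, so that $|A|^2=|A_0|^2+|K|^2$. By (11), $t_{\rm rel}\ge\lambda/4$. It therefore suffices to prove

$$
t_{\rm rel}\gtrsim\frac{\lambda|A_0|^2}{\lambda^2+|K|^2}\qquad\text{when }|A_0|\ge3. \tag{17}
$$

Take $\delta=1$, $W=\frac12x^\top A_0x$ and $\Phi=W-\frac12w^2$. Since $\operatorname{Var}W=|A_0|^2/2$ and $\|w^2/2\|\le1$, we have $\sigma\ge|A_0|/3$. By (13),

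$$
\mathcal A^*\Phi=v\cdot Kx-(1-|\nu|^2)s+w\,\mathcal Hw+\tfrac\lambda2\big(w^2-|\nu|^2\big).
$$

The first three terms are odd in $v$ and the last is centered, so $\Pi\mathcal A^*\Phi=0$. The first, second and fourth terms have norms at most $|K|$, $1$ and $\lambda$.

For the third term, note that $|Ax|^2$ has mean $|A|^2$ and variance at most $2|A|^2$. Chebyshev's inequality gives $\pi\big(|Ax|^2<|A|^2/2\big)\le8/|A|^2$. Hence

$$
\|\nabla\nu\|^2\le\mathbb E\,\frac{|A|^2}{\max\{|Ax|^2,1\}}\le10 .
$$

By (5) and hypercontractivity, $\|w\mathcal Hw\|\lesssim1$. Proposition 6 with $F_2=\mathcal A^*\Phi$ now has $\alpha=0$ and $\beta^2\lesssim(\lambda^2+|K|^2)/\lambda$. This proves (17). ∎

**Remark.** The BPS, $A=I$, has $t_{\rm rel}\asymp\lambda+d/\lambda$ for $\lambda\ge1$. For $d\ge2$, the choice $A=(I+J)/2$ has a bounce rate of the same order but $t_{\rm rel}\asymp\lambda$. On a Gaussian one could simply take $A=0$. Proposition 7 shows that on other targets no affine force can remove the bounces, and that is where the curl is needed.

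## 6 Conclusion

Among Bouncy Hybrid Samplers with affine flows, on strongly log-concave targets with $2\le\kappa\le d$, allowing $g$ to have curl lowers the optimal worst-case cost from order $\sqrt\kappa\,d$ to order $\sqrt{\kappa d}$. Both lower bounds hold even when the flow and the constant refreshment rate are tuned to the target.

We have not determined the optimal cost for $\kappa>d$, or whether auxiliary coordinates are necessary for the sharp power of $\kappa$. Nonlinear solvable flows and preconditioned velocities lie outside the lower bounds proved here.
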